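# Alternating Transmission Minimizes the Average Age of Information over Two Identical Exponential Paths without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender that streams frames over parallel paths without feedback has to decide in advance when to transmit and on which paths. This paper asks whether any such schedule keeps the receiver fresher than the alternating scheme, which sends equally spaced frames to the paths in turn. We consider identical, error-free, stable first come first serve queues with exponential service, each packet carrying a whole frame. For two paths, the alternating scheme has the lowest average Age of Information (AoI) among all schedules with the same packet rate, including aperiodic, unbalanced and replicating ones. For any number of paths, it minimizes every increasing concave age penalty among the schedules with the same packet rate and frame clock. Against arbitrary sending times, its age violation probability is within an explicit factor of the optimum at every threshold, and this factor is 1.11 at load 1/2. These results follow from a sharp inequality for a single queue, which we prove by treating cumulative hazards as cars on a road. The service assumption cannot simply be dropped: with general service times, alternating can lose by an arbitrarily large factor.

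## I. Introduction

In wireless Virtual Reality (VR), the user acts on the frame currently on the display, so the age of that frame matters as much as the latency of individual packets. Multiple radio links can keep this age low, since a frame stuck on one link can be overtaken by a newer frame on another. The sender often cannot see the queues, however, and must follow a schedule fixed beforehand.

Chiariotti, Soret and Popovski [1] modeled such a connection as two exponential queues fed by periodic frames, and compared alternating, replicated, split and coded transmission. They found that alternating has a remarkably low peak age, close to that of a scheduler that observes the queues. Their alternating and replicated schemes are two points in a much larger space: a sender could also duplicate some frames, load the paths unequally, or let one queue rest while the other works. We ask whether anything in this space is fresher than alternating.

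For delay, the analogous question is settled by convexity. The age at the receiver is instead the *minimum* of the ages on the paths, and a minimum can benefit from variability and imbalance. Indeed, we show that the answer depends on the service distribution.

In this work, we answer the question for the time-average AoI over identical, error-free exponential paths. At a given packet rate, alternating is exactly optimal for two paths among all stable feedback-free schedules of whole frames (Theorem 4). For $N$ paths, it is exactly optimal among those that use its frame clock (Theorem 3), and optimal up to explicit factors among all of them (Theorem 2). The main tool is Theorem 1: on one path, equal spacing minimizes the *geometric* time average of the probability that the age exceeds any given threshold. Geometric averages multiply over independent paths, however their schedules are correlated.

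Sec. II reviews earlier work and Sec. III gives the model. Secs. IV and V analyze one path and the multipath connection. Sec. VI evaluates the formulas, and Sec. VII lists what remains open.

## II. Related work

### A. Routing without state information

Round robin minimizes delay over identical unobserved queues, with exponential [2] or general [3] service times, and regular arrivals minimize delay in a single queue [4], [5]. These results concern convex costs of delay or queue length. They do not give Theorem 1, whose cost is the logarithm of a tail probability, and Proposition 1 shows that the conclusion of [3] is false for the age.

### B. Age of Information on parallel paths

Periodic updates are age-optimal among renewal inputs to one first come first serve (FCFS) queue [6]. With several servers, optimal policies are known when the scheduler sees the servers and can reorder or preempt packets [7].

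For separate FCFS queues without feedback, earlier work evaluates particular schemes. The identity between the overall age and the minimum of the path ages appears in [8], [9]. Fidler et al. [9] derive upper bounds on the age tail and compare random, round-robin and shortest-queue routing. Rossi et al. [10] give exact averages for random splitting and duplication of Poisson traffic.

The closest optimality result is due to Wegener et al. [11], who prove that equal offsets are best for identical periodic channels with errors. Their transmission times are constant, there are no queues, and only the offsets compete. To our knowledge, no optimality result over all feedback-free schedules was available for the queues of [1].

## III. System model

The connection has $N$ paths. Each is an initially empty FCFS queue with an infinite buffer, no erasures, and independent exponential service times of mean 1.

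A *schedule* gives each path a deterministic sequence of sending times. Each packet carries the whole frame generated at its sending time, since an older frame could only increase the age. Simultaneous packets are replicas. A schedule is *admissible with spacing $\tau$* if each path $j$ has a long-run packet rate $\lambda_j<1$ and $\sum_j\lambda_j=1/\tau$. Random schedules independent of the service times are covered by conditioning. The *alternating* scheme sends one packet every $\tau$ and visits the paths cyclically.

The age $\Delta(t)$ is $t$ minus the generation time of the newest delivered frame, with $\Delta(0)=0$. The average age and the violation probability are

$$\bar\Delta=\liminf_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}\mathbb E\Delta(t)\,dt,\qquad O(x)=\liminf_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}\Pr(\Delta(t)>x)\,dt .$$

Let $e^{-y^{(j)}(s,t)}$ be the probability that no packet sent on path $j$ during $[s,t]$ is delivered by time $t$. Then $0\le y^{(j)}(s,t)\le t-s$, and for $0<s\le t$,

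$$\Pr(\Delta(t)>t-s)=e^{-Y(s,t)},\qquad Y=\sum_j y^{(j)}. \tag{1}$$

We use four functions of $h>0$:

$$V=1-e^{-h},\qquad \Theta=\frac hV,\qquad \omega=\frac{V'}V=\frac1{e^h-1},\qquad r=h\omega .$$

Here $\Theta$ is convex and increases from 1 to $\infty$, while $r$ decreases from 1 to 0, with $r'=-\omega(\Theta-1)$. Since $\Theta-\frac h2=r+\frac h2=\frac h2\coth\frac h2$, we have

$$\frac h2-\frac{h^2}{12}\le 1-r\le\frac h2\le\Theta-1\le\frac h2+\frac{h^2}{12}. \tag{2}$$

For $T>1$, let $h_T$ solve $\Theta(h_T)=T$, and put $a=V(h_T)=h_T/T$. The system time of a $D/M/1$ queue with period $T$ is exponential with rate $a$, which is $1-\sigma$ in the notation of [1]. With $\lambda=1/T$, define

$$B(\lambda,x)=\frac1T\int_0^T a\,(x-\theta)^+d\theta=a\cdot\begin{cases}\lambda x^2/2,&x\le T,\\ x-1/(2\lambda),&x\ge T,\end{cases}$$

and $B(0,x)=0$.

The function $B$ is convex in $x$. It is also concave in $\lambda$. Indeed, $h_T$ is concave in $T$, so $a=\lambda h_{1/\lambda}$ is concave and decreasing in $\lambda$, while the second factor is concave and increasing.

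## IV. Analysis: Single path

We consider one path and omit its index.

**Theorem 1.** *For every schedule with rate $\lambda<1$ and every $x>0$,*

$$\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}y(s,s+x)\,ds\le B(\lambda,x),$$

*with equality for equally spaced packets.*

The equality follows from the $D/M/1$ system time distribution. We prove the inequality first for a periodic pattern in steady state, with strictly increasing sending times satisfying $t_{n+K}=t_n+KT$, where $T>1$. Sec. IV-E removes this restriction.

### A. Packets as cars

Let $R_n$ be the delivery time of packet $n$, and define

$$y_n(t)=-\ln\Pr(R_n>t),\qquad h_n(t)=y_{n-1}(t)-y_n(t).$$

We have $y_n=0$ up to time $t_n$, and $h_n>0$ after time $t_{n-1}$. For $t>t_n$, packet $n$ is in service exactly when $R_{n-1}\le t<R_n$, and it then completes at rate 1. Hence

$$y_n'=V(h_n)\qquad(t>t_n). \tag{3}$$

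This is Newell's car-following model [12], whose linearization by exponentials is classical [13]. Car $n$ enters the road at time $t_n$ and drives at a speed set by its gap $h_n$. With equal spacing, all cars drive at speed $a$ with gap $h_T$.

**Lemma 1.** *For every periodic pattern, $h_n(t)\to h_T$ as $t\to\infty$.*

*Proof.* We use a ladder argument as in [14]. With service times $S_m$,

$$R_n-t_n=\sup_{m\le n}\,[S_m+\dots+S_n-(t_n-t_m)].$$

This is the maximum of a walk that rises by $S_n$, falls by $t_n-t_{n-1}$, rises by $S_{n-1}$, and so on. For each level, record the index modulo $K$ of the rise that first exceeds it. By memorylessness, this is an irreducible Markov chain with the level as its time parameter. It is killed at level $R_n-t_n$, which is finite because $T>1$.

By the Perron–Frobenius theorem, the hazard rates $y_n'$ converge to a common limit $a'>0$. By (3), the gaps also have a common limit. The sum of $K$ consecutive gaps is $y_n(t+KT)-y_n(t)\to a'KT$, so this limit is $a'T$. Thus $V(a'T)=a'$, which gives $a'T=h_T$. ∎

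### B. A cost without deadlines

The quantity $y(s,t)$ is the position of the first car entering at or after $s$. It equals the sum of the gaps $h_n(t)$ with $s\le t_{n-1}<t$. Therefore

$$\int_0^{KT}y(s,s+x)\,ds=\sum_{n=1}^K\int_{t_{n-1}}^{t_{n-1}+x}h_n(t)\,dt. \tag{4}$$

We bound (4) by a cost that depends only on positions and gaps. With $V^{-1}(u)=\infty$ for $u\ge1$, let

$$H(z)=\min\{z,V^{-1}(z/x)\},\qquad d(z,u)=\int_0^u\frac{(H(xv)-H(z))^+}{v^2}\,dv .$$

The function $H$ is increasing and Lipschitz, and $H(z)=z$ whenever $\Theta(z)\ge x$. We claim that every car satisfies

$$\int_{t_n}^{t_n+x}H(y_n)\,dt\le\int_{t_n}^\infty d(y_n,y_n')\,dy_n, \tag{5}$$

with equality at constant speed.

At constant speed $u$, the claim reads $u^{-1}\int_0^{xu}H=\int_0^\infty d(z,u)\,dz$. Both sides vanish as $u\to0$ and have the same derivative in $u$, so they agree.

In general, let $Z=y_n(t_n+x)$ and $\bar u=Z/x$. For $z<Z$, differentiation shows that

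$$u\mapsto d(z,u)+\frac{H(Z)-H(z)}u$$

is minimized at $\bar u$. Substitute the speed of the car at position $z$ and integrate over $(0,Z)$. The terms in $H(Z)$ cancel, because the travel time is $x$ at both speeds. The constant-speed identity and $d(z,\bar u)=0$ for $z\ge Z$ then give (5).

Now insert $h_n\le(h_n-H(y_{n-1}))^++H(y_{n-1})$ into (4), extend the integral of the first term to infinity, and apply (5) to the second. Shifting an index within the period, we obtain

$$\int_0^{KT}y(s,s+x)\,ds\le\sum_{n=1}^KC_n,\qquad C_n=\int_{t_{n-1}}^{t_n}G_0(y_{n-1})\,dt+\int_{t_n}^\infty L(y_n,h_n)\,dy_n, \tag{6}$$

where

$$G_0(z)=z-H(z),\qquad L(y,h)=\frac{(h-H(y+h))^+}{V(h)}+d(y,V(h)).$$

Note that $L(y,h)=0$ for $y\ge x$.

With equal spacing, (6) is an equality. In that case $h_n=\min(z,h_T)$ when $y_{n-1}=z$. This gap is at least $H(z)$ for $z<xa$ and at most $H(z)$ for $z>xa$.

### C. A monotone auxiliary function

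Let $\xi_i$ be independent and uniform on $[0,1]$, and put

$$U_h(w)=\sum_{i\ge0}r^i\Pr\big(h(\xi_1+\dots+\xi_i)\le w\big).$$

This bounded function vanishes for $w<0$, is nondecreasing in $w$, and is nonincreasing in $h$. For $w\ge0$, it satisfies

$$U(w)=1+\omega\int_{w-h}^wU,\qquad U'=\omega D,\qquad D(w):=U(w)-U(w-h). \tag{7}$$

It is the scale function of an $M/D/1$ queue with arrival rate $\omega$ and service time $h$; see [15] for background.

**Lemma 2.** *The function $\Upsilon(h,z)=V(h)\,U_h(z-h)$ is nonincreasing in $h$.*

*Proof.* Since $\Upsilon=0$ for $h>z$, we may assume $w=z-h>0$. Termwise differentiation gives

$$h\,\partial_hU=-wU'-(\Theta-1)\,U'*U,$$

where $*$ denotes convolution on $[0,w]$. Thus, almost everywhere,

$$\partial_h\Upsilon=\frac{V\omega}h\big[hU-(w+h)D-(\Theta-1)D*U\big].$$

By (2), it suffices to show that

$$hU(w)\le(w+h)D(w)+(1-r)(D*U)(w). \tag{8}$$

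Let $X_t$ decrease at unit speed and jump up by $h$ at Poisson rate $\omega$. Stop it at the first time $\zeta$ at which it reaches 0 or exceeds $w$. By (7), $U(w-X_t)$ is a martingale up to $\zeta$. Hence, starting from $y$, the process reaches 0 before exceeding $w$ with probability $U(w-y)/U(w)$.

Start from $X_0=h$. The drift is $-(1-r)$ and $X_\zeta\le w+h$, so Wald's identity gives

$$h=\mathbb EX_\zeta+(1-r)\mathbb E\zeta\le(w+h)\frac{D(w)}{U(w)}+(1-r)\mathbb E\zeta .$$

The mean $\mathbb E\zeta$ is the integral over $y\in(0,w)$ of the expected number of visits to $y$ before $\zeta$. For $y\ne h$, a visit requires exceeding $y$ before reaching 0, which has probability $D(y)/U(y)$.

Let $n(y)$ be the expected number of visits starting from $y$, including the initial one. Each visit is followed by a descent to 0 that never exceeds $y$ with probability $1/U(y)$. Decomposing by the last visit gives $n(y)/U(y)=U(w-y)/U(w)$. Hence $\mathbb E\zeta\le(D*U)(w)/U(w)$, which proves (8). ∎

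Let $k=\min(h,xV(h))$ and $\psi_h(y)=\mathbf 1\{y<xV(h)-h\}+\omega(h)(k-y)^+$. Define

$$G(h,z)=\begin{cases}G_0(z),&z\le h,\\ (h-H(z))^++(\psi_h*U_h)(z-h),&z\ge h.\end{cases}$$

This function is locally Lipschitz. It is bounded uniformly in $z$ when $h$ stays in a compact subset of $(0,\infty)$.

**Lemma 3.** *The function $G$ is nonincreasing in $h$. Moreover, for almost all $0<h<z$, with $y=z-h$,*

$$\partial_zG(h,z)=\omega\,[G(h,z)-G(h,y)]+V\,\partial_hL(y,h). \tag{9}$$

*Proof.* We start with (9). Write $b(z)=(h-H(z))^+$. By (7), the function $E=\psi_h*U_h$, extended by zero to negative arguments, satisfies

$$E'(y)=\omega[E(y)-E(y-h)]+\psi_h(y).$$

Since $G(h,y)=b(y)+E(y-h)-(h-y)^+$, it follows that

$$\partial_zG-\omega[G(h,z)-G(h,y)]=b'(z)-\omega b(z)+\omega\,[b(y)-(h-y)^+]+\psi_h(y). \tag{10}$$

Direct differentiation of $L$ gives

$$V\partial_hL=\partial_h(h-H(y+h))^+-\omega b(z)+\omega\,(H(xV)-H(y))^+. \tag{11}$$

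If $\Theta(h)<x$, then $k=H(xV)=h$, and the first term of (11) is $\mathbf 1\{z<xV\}+b'(z)$. So (10) and (11) agree.

If $\Theta(h)>x$, then $k=xV<h$ and $H$ is the identity on $[xV,\infty)$. So $b$ vanishes near $z$, and both expressions equal $\omega(xV-H(y))^+$.

For the monotonicity, fix $z$ and consider three ranges of $h$.

*Range $h\le H(z)$.* Changing variables in the convolution gives

$$G=\int_0^{(x-\Theta)^+}\Upsilon(h,z-vV)\,dv+\frac{\omega k^2}V\int_0^1(1-\xi)\,\Upsilon(h,z-\xi k)\,d\xi .$$

The functions $\Theta$, $V$ and $k$ increase with $h$, while

$$\frac{\omega k^2}V=\min\Big\{\frac{(h/2)^2}{\sinh^2(h/2)},\ x^2e^{-h}\Big\}$$

decreases. Since $\Upsilon$ is nondecreasing in its second argument, Lemma 2 shows that both terms are nonincreasing.

*Range $H(z)<h<z$.* Here $z<xV$, so $\psi_h(y)=1+\omega(h-y)^+$ for $y<z-h$. Integrating the first equation in (7) gives

$$\int_0^w\big[1-r+\omega(h-y)^+\big]U(w-y)\,dy=w.$$

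Therefore $G=z-H(z)+r\int_0^{z-h}U_h$, which is nonincreasing in $h$.

*Range $h\ge z$.* Here $G$ is constant in $h$. Continuity joins the three ranges. ∎

### D. Comparison with equal spacing

The next step is modeled on entropy inequalities for discretized conservation laws [16]. Let $p=1/V$, so that $p'=-\omega p$, and define

$$\Phi(h,z)=\int_1^h\omega(u)p(u)G(u,z)\,du .$$

Since $G$ is nonincreasing in its first argument, for all $h,\tilde h>0$,

$$\Phi(\tilde h,z)\le\Phi(h,z)+[p(h)-p(\tilde h)]\,G(h,z). \tag{12}$$

Equality holds if $h=\tilde h$, or if both are at least $z$.

On the convex region $0\le y<z$, with $h=z-y$, consider the differential form

$$\vartheta=\big[\Phi(h,z)+p(h)G(h,z)\big]dz+\big[L(y,h)-p(h)G(h,z)-\Phi(h,y)\big]dy .$$

The $y$-derivative of the first coefficient is $-p\,\partial_hG$. The $z$-derivative of the second is

$$\partial_hL+\omega p\,[G(h,z)-G(h,y)]-p\,\partial_zG-p\,\partial_hG,$$

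which has the same value by (9). Thus $\vartheta$ is closed almost everywhere.

Its coefficients are locally Lipschitz, apart from the integrable exact term $d(y,1)\,dy$. On the edge $y=0$ with $z<1$, the first coefficient is $p(1)G_0(z)$, which is bounded. Hence $\vartheta=d\Lambda$, where $\Lambda(y,z)$ is the integral of $\vartheta$ from the origin along any path that starts on that edge.

Apply (12) with $z=y_{n-1}(t)$, $h=h_n(t)$ and $\tilde h=h_{n-1}(t)$, and multiply by $dz$. By (3), $p(\tilde h)\,dz=dt$, so

$$\Phi(h_{n-1},y_{n-1})\,dy_{n-1}+G(h,z)\,dt\le\big[\Phi(h,z)+p(h)G(h,z)\big]dz .$$

Before time $t_n$, we have $y_n=0$ and $G(h,z)=G_0(z)$. After time $t_n$, we have $dt=p(h)\,dy_n$.

Integrate from $t_{n-1}$ until car $n-1$ reaches a large position $Z$, and let $k_n$ be the gap $h_n$ at that moment. Write $I_n(Z)$ for the integral of $\Phi(h_n,y_n)\,dy_n$ up to position $Z$. Since $L$ vanishes beyond $x$, we get

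$$C_n+I_{n-1}(Z)-I_n(Z-k_n)\le\Lambda(Z-k_n,Z).$$

Summing over one period gives

$$\sum_{n=1}^KC_n\le\sum_{n=1}^K\Big[\Lambda(Z-k_n,Z)-I_n(Z)+I_n(Z-k_n)\Big]. \tag{13}$$

With equal spacing, every use of (12) is an equality: $h=z\le h_T=\tilde h$ before $t_n$, and $h=\tilde h$ afterwards. Since (6) is then also an equality,

$$\Lambda(Z-h_T,Z)-\int_{Z-h_T}^Z\Phi(h_T,y)\,dy=T\,B(1/T,x)$$

for all large $Z$.

For a general pattern, the gaps tend to $h_T$ by Lemma 1. For gaps near $h_T$ and large $Z$, the functions $\partial_y\Lambda$, $\Phi$ and $\partial_h\Phi$ are bounded uniformly in $Z$. Each bracket in (13) therefore tends to $TB(1/T,x)$ as $Z\to\infty$. With (6), this proves Theorem 1 for periodic patterns.

### E. Arbitrary schedules

If $\lambda=0$, the bounded integrand in Theorem 1 vanishes outside a set of density zero.

Let $\lambda>0$ and $\delta>0$. Take the packets sent in $[0,\mathcal T+x]$ and repeat them with period $(1+\delta)\mathcal T$. Ties can be broken by arbitrarily small shifts, because the integral over a finite horizon is continuous in the sending times. The rate of this pattern tends to $\lambda/(1+\delta)$.

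The original counting function is $\lambda t+o(\mathcal T)$, uniformly on $[0,\mathcal T+x]$. For large $\mathcal T$, the $i$-th last packet before time 0 in the pattern is therefore sent at least $\max(i/\lambda,\delta\mathcal T/2)$ before time 0. The queue is nonempty just before time 0 only if, for some $i$, the last $i$ service times add up to more than this. Since $\lambda<1$, the probability of this event tends to zero by the strong law of large numbers.

The probabilities $e^{-y(s,s+x)}$ in the two systems thus differ by $o(1)$, uniformly for $s\in[0,\mathcal T]$, and both are at least $e^{-x}$. The limit superior in Theorem 1 is consequently at most $(1+\delta)B(\lambda/(1+\delta),x)$. Letting $\delta\to0$ completes the proof. ∎

## V. Analysis: Multipath transmission

From now on, $T=N\tau$, $\lambda=1/T$ and $a=V(h_T)$. By Theorem 1 and the concavity of $B$, every admissible schedule with spacing $\tau$ satisfies

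$$\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}Y(s,s+x)\,ds\le NB(\lambda,x). \tag{14}$$

Consider the alternating scheme in steady state, and let $\theta$ be the time from $s$ to the next packet. Then $Y(s,s+x)=Y^*(x-\theta)$, where

$$Y^*(v)=a\sum_{i=0}^{N-1}(v-i\tau)^+ .$$

Since $\theta$ is uniform on $[0,\tau]$ over time, this scheme attains equality in (14). We write $W=e^{-Y^*}$.

### A. Violation probability

**Theorem 2.** *For every $N$, every admissible schedule with spacing $\tau$, and every $x>0$,*

$$O(x)\ge e^{-NB(\lambda,x)}\ge\frac{h_T/2}{\sinh(h_T/2)}\,O_{\rm alt}(x).$$

*If $\beta=1-h_T/(4N)>0$, then also $O_{\rm alt}(x)\le O(\beta x)$ and $\bar\Delta_{\rm alt}\le\bar\Delta/\beta$.*

*Proof.* The first inequality follows from (1), (14) and Jensen's inequality.

Next, $O_{\rm alt}(x)=\mathbb E\,e^{-Y^*(x-\theta)}$. The function $-Y^*(x-\theta)$ is nondecreasing in $\theta$, with slope at most $Na$. After centering, it crosses $Na(\theta-\tau/2)$ once, so it is smaller in the convex order. As $Na\tau=h_T$, this gives the second inequality.

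Finally, $Y^*(x-\theta)$ ranges over an interval of length $a\min(x,T)$, and $B(\lambda,x)\ge a\min(x,T)^2/(2T)$. Hoeffding's lemma [17] gives

$$O_{\rm alt}(x)\le e^{-NB+a^2\min(x,T)^2/8}\le e^{-\beta NB(\lambda,x)}.$$

Convexity in $x$ gives $\beta B(\lambda,x)\ge B(\lambda,\beta x)$, so $O_{\rm alt}(x)\le O(\beta x)$. Integration over $x$ and Fatou's lemma give the bound on the mean. ∎

### B. Schedules with a frame clock

**Theorem 3.** *For every $N$, consider the admissible schedules with spacing $\tau$ whose sending times are multiples of $\tau$. They may skip some frames and replicate others. Among them, the alternating scheme minimizes the long-run average of $\mathbb E\varphi(\Delta(t))$ for every continuous, nondecreasing, concave $\varphi$. In particular, it minimizes $\bar\Delta$.*

*Proof.* We use (14) as a constraint with a Lagrange multiplier. We allow a general time grid, which will be needed for Theorem 4.

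Take $\varphi(0)=0$. Let $0=s_0\le s_1\le\cdots$ include all sending times, with $s_m/m\to\tau$, and put $g_m=s_m-s_{m-1}$. For $s\in(s_{m-1},s_m]$, we have $Y(s,t)=Y_m(t-s_m)$ for a function $Y_m\ge0$ that vanishes at negative arguments. By (1),

$$\int_0^{\mathcal T}\mathbb E\varphi(\Delta(t))\,dt=\iint_{0<s<t<\mathcal T}\varphi'(t-s)\,e^{-Y(s,t)}\,ds\,dt .$$

Add $\int_0^{\mathcal T}\!\int Y(s,s+x)\,\nu(dx)\,ds$, where $\nu$ is a finite positive measure with an exponential tail. By (14) and $Y(s,s+x)\le Nx$, this adds asymptotically at most $N\int B(\lambda,x)\,\nu(dx)$ per unit time, with equality for the alternating scheme.

Cell $m$, of length $g=g_m$, contributes

$$\int_0^g\varphi+\int_0^\infty\Big[\big(\varphi(v+g)-\varphi(v)\big)e^{-Y_m(v)}+\nu\big((v,v+g]\big)Y_m(v)\Big]dv. \tag{15}$$

Let $\Psi(g)$ be the value of (15) when the integrand is minimized over $Y_m(v)\ge0$ for each $v$. The alternating scheme is then optimal provided that:

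1. for $g=\tau$, the function $Y^*$ is a minimizer;
2. $\Psi(g_m)\ge\Psi(\tau)+c\,(g_m-\tau)$ for all $m$ and some constant $c$.

Indeed, the terms $g_m-\tau$ average to zero, so the total per unit time is at least $\Psi(\tau)/\tau$, which is the value for the alternating scheme.

To handle the end of the horizon, keep only $v\le b$ and $s_m\le\mathcal T-b$, and let first $\mathcal T$ and then $b$ tend to infinity. For the measures $\nu$ chosen below, the discarded part of $\Psi(g_m)$ is at most $g_m\varepsilon(b)$, with $\varepsilon(b)\to0$.

On the frame clock we take $s_m=m\tau$, so condition 2 is trivial. The function $\kappa(v)=(\varphi(v+\tau)-\varphi(v))W(v)$ is nonincreasing and decays exponentially. Therefore

$$\nu\big((v,\infty)\big)=\sum_{i\ge0}\kappa(v+i\tau)$$

defines a positive measure with $\nu((v,v+\tau])=\kappa(v)$. The integrand in (15) is then minimized at $e^{-Y_m}=W$, which is condition 1. ∎

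### C. Two paths with arbitrary sending times

**Theorem 4.** *For $N=2$, every admissible schedule with spacing $\tau$ satisfies*

$$\bar\Delta\ \ge\ \bar\Delta_{\rm alt}=\frac\tau2+\frac{2-e^{-a\tau}}{2a}.$$

*Proof.* The formula is $\tau/2+\int_0^\infty W$. In (15), take $\varphi(x)=x$, use the same $\nu$ as above, and let the $s_m$ be the sending times of all packets. Condition 1 still holds, so it is enough to prove that $\Psi$ is convex.

Rescale time so that $\tau=1$, and let $\alpha$ be the original value of $a\tau$. Put $C=\alpha/\sinh\alpha<1$. The measure $\nu$ has density $-\sum_{i\ge0}W'(x+i)$, that is,

$$\nu(x)=\begin{cases}\alpha e^{-\alpha x}+Ce^{-2\alpha x},&0<x<1,\\ Ce^{-2\alpha(x-1)},&x>1.\end{cases}$$

On $(0,1)$, this density has mean 1 and satisfies $\alpha\le-\nu'/\nu\le2\alpha$. At $x=1$, it jumps up from $C(1+e^{-2\alpha})/2$ to $C$. This jump is the only obstacle to convexity.

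Let $W_g(v)$ be the mean of $\nu$ over $(v,v+g)$. Then

$$\Psi(g)=\frac{g^2}2+g\int_0^\infty\eta(W_g(v))\,dv,$$

where $\eta(w)=w-w\ln w$ for $w\le1$ and $\eta(w)=1$ otherwise. Differentiating,

$$\Psi'(g)=g+\int_0^\infty\Big[\min(W_g,1)+\nu(v+g)\ln^+\frac1{W_g}\Big]dv .$$

Substitute $x=v+g$ and differentiate again. The function $\Psi'$ is locally Lipschitz, and for almost every $g$,

$$\Psi''(g)=\Big[1-\min(w_0,1)-\nu(g)\ln^+\frac1{w_0}\Big]-\frac1g\int_{\{W_g<1\}}J\,dv,\qquad J=\frac{(W_g-\nu(v))(W_g-\nu(v+g))}{W_g},$$

where $w_0=W_g(0)$.

The bracket vanishes if $w_0\ge1$. Otherwise $g>1$ and $\nu(g)\le w_0$, so the bracket is at least $1-w_0+w_0\ln w_0\ge0$.

We have $J\le0$ unless the window $(v,v+g)$ contains the jump. Put $\gamma=2\alpha g$ and $\Pi(u)=(1-r(u))(u-V(u))$. For $v>1$, we have $W_g=\nu(v)/\Theta(\gamma)<1$ and $\nu(v+g)=r(\gamma)W_g$. This gives

$$-\frac1g\int_1^\infty J\,dv=\frac C{\gamma^2}\,\Pi(\gamma). \tag{16}$$

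We show that (16) outweighs the windows that contain the jump. For such a window, let $u=2\alpha(1-v)$ and $\tilde u=\gamma-u$, so that $|dv|/g=du/\gamma$. Let $\ell$ and $\tilde\ell$ be the means of $\nu$ on $(v,1)$ and $(1,v+g)$. Then

$$W_g=\frac{u\ell+\tilde u\tilde\ell}\gamma,\qquad \tilde\ell=\frac C{\Theta(\tilde u)},\qquad \nu(v+g)=Ce^{-\tilde u}=r(\tilde u)\tilde\ell .$$

The bounds on $\nu'/\nu$ give

$$\frac C2\Big(1+\frac u4\Big)\le\ell\le\nu(v)\le\Theta(u)\,\ell .$$

There are two ways to have $J>0$.

*Case 1: $W_g$ exceeds both $\nu(v)$ and $\nu(v+g)$.* Then $\ell<W_g<\tilde\ell$. We have $W_g-\nu(v)\le(\tilde u/\gamma)(\tilde\ell-C/2)$ and $1-\nu(v+g)/W_g\le1-r(\tilde u)$. With all functions evaluated at $\tilde u$,

$$J\le\frac C\gamma\,V\,(1-r)\Big(1-\frac\Theta2\Big).$$

By (2),

$$\Pi'=V\big[1-r+\omega(\Theta-1)^2\big]\ge V(1-r)\Big(1+\frac r2\Big).$$

Also $3(1-\Theta/2)\le1+r/2$, because $\Theta\ge1$ and $\Theta+r\ge2$. Thus $J\le C\,\Pi'(\tilde u)/(3\gamma)$. As $\Pi'\ge0$, these windows cost at most one third of (16).

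*Case 2: $W_g$ is below both values.* Again $\ell<W_g<\tilde\ell$, so $\nu(v)/W_g-1\le\Theta(u)-1$. Moreover,

$$0<\nu(v+g)-W_g\le\frac u\gamma\big(Ce^{-\tilde u}-\ell\big)\le\frac{Cu}{2\gamma}\,e^{-\tilde u}\Big(1-\frac u4\Big).$$

In particular, $u<4$. The quadratic inequality $(1+u/6)(1-u/4)\le\frac43(1-u/6)$ and (2) give

$$(\Theta(u)-1)\Big(1-\frac u4\Big)\le\frac43\,(1-r(u))\le\frac43\,(1-r(\gamma)).$$

Since $\int_0^\gamma ue^{-(\gamma-u)}du=\gamma-V(\gamma)$, these windows cost at most two thirds of (16).

Hence $\Psi''\ge0$, and condition 2 holds with $c=\Psi'(1)$. ∎

### D. General service times

**Proposition 1.** *With two identical paths and general i.i.d. service times, the average age of the alternating scheme can exceed that of another stable routing of the same periodic frames by an arbitrarily large factor.*

*Proof.* Let $\tau=1$. Let the service time be $M$ with probability $1/(2M)$, and 0 otherwise.

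Under alternation, consider the event that each path receives a long packet during $(t-M/2,\,t-M/4)$. Its probability tends to $(1-e^{-1/16})^2$ as $M\to\infty$, and it forces $\Delta(t)\ge M/4$. Thus $\bar\Delta_{\rm alt}$ grows at least linearly in $M$.

Now send every $m$-th frame to path 2 and the others to path 1, where $m=\lceil\sqrt M\rceil$. The average age is at most that of path 2 alone, which is $m/2$ plus its mean system time. Kingman's bound for the $D/G/1$ queue [18] limits the mean wait to $\mathrm{Var}(S)/(2(m-\mathbb ES))\le M/(4m-2)$. Hence $\bar\Delta=O(\sqrt M)$. ∎

## VI. Numerical results

The values below are evaluations of closed forms, in units of the mean service time.

Minimizing the expression in Theorem 4 over $\tau$ gives the lowest average age of any admissible schedule on two paths, at any packet rate. For comparison, the replicated scheme with period $T$ has average age $T/2+1/(2a)$.

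| Scheme on two paths | Best load per path | Average age |
|---|---|---|
| Poisson updates, random splitting [10] | 0.533 | 2.221 |
| Periodic, replicated | 0.595 | 1.573 |
| Periodic, alternating (optimal) | 0.548 | 1.462 |

For the tail, take $N=2$ and $\tau=1$, so that the load is $1/2$ and $h_T\simeq1.594$. The factor in Theorem 2 is then $1.11$. The alternating scheme has a 99th percentile age of $3.955$, and no admissible schedule with this packet rate can go below $3.890$.

For many paths, $B(\lambda,x)\le a\lambda x^2/2$ and Theorem 2 give $\bar\Delta\ge\sqrt{\pi/(2Na\lambda)}$. The Hoeffding bound in its proof shows that alternating attains this asymptotically at fixed load. The product $a\lambda=V(h_T)^2/h_T$ is largest at load $0.569$, so the optimal average age is asymptotic to $1.964/\sqrt N$.

## VII. Conclusions and future work

On two identical, error-free exponential paths, no stable feedback-free schedule of whole frames has a lower average age than the alternating scheme at the same packet rate. Packets spent on replicas would do at least as well carrying new, evenly spaced frames. With more paths, the same holds on a fixed frame clock, and up to the factors of Theorem 2 for arbitrary sending times.

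Exact optimality for $N\ge3$ with arbitrary sending times remains open. By the proof of Theorem 3, it would follow from a supporting line for the single function $\Psi$. For the violation probability, we have proved optimality only up to a factor. Erasures, peak age, and schemes that need several packets to decode a frame are outside our results, and are natural next steps toward the full model of [1].

## References

[1] F. Chiariotti, B. Soret, and P. Popovski, "Latency and information freshness in multipath communications for virtual reality," arXiv preprint, 2021.

[2] A. Ephremides, P. Varaiya, and J. Walrand, "A simple dynamic routing problem," *IEEE Trans. Autom. Control*, 1980.

[3] Z. Liu and R. Righter, "Optimal load balancing on distributed homogeneous unreliable processors," *Oper. Res.*, 1998.

[4] P. Humblet, "Determinism minimizes waiting time in queues," MIT report LIDS-P-1207, 1982.

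[5] B. Hajek, "The proof of a folk theorem on queuing delay with applications to routing in networks," *J. ACM*, 1983.

[6] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371.

[7] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," arXiv:1709.04956.

[8] A. Bhati, S. R. B. Pillai, and R. Vaze, "On the age of information of a queuing system with heterogeneous servers," arXiv:2109.05752.

[9] M. Fidler, J. Champati, J. Widmer, and M. Noroozi, "Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?" arXiv:2303.14035.

[10] L. Rossi, L. Badia, and A. Munari, "Age of information in queueing systems with merging server streams," arXiv:2610.09632.

[11] M. Wegener, M. A. Mross, and E. A. Jorswieck, "Age of information in short packet multi-connectivity links," arXiv:2503.21407.

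[12] G. F. Newell, "Nonlinear effects in the dynamics of car following," *Oper. Res.*, 1961.

[13] G. B. Whitham, "Exact solutions for a discrete system arising in traffic flow," *Proc. R. Soc. Lond. A*, 1990.

[14] B. Sengupta, "Markov processes whose steady state distribution is matrix-exponential with an application to the GI/PH/1 queue," *Adv. Appl. Probab.*, 1989.

[15] A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer, 2014.

[16] E. Tadmor, "The numerical viscosity of entropy stable schemes for systems of conservation laws. I," *Math. Comp.*, 1987.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[18] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.
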